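# On Server Placement and Dimension in Spatial Power of Two Choice Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the spatial power of two policy (sPOT), each user joins the less loaded of its two nearest servers. Under $k$-sPOT, it compares two random servers among its $k$ nearest. It is known that sPOT loses the benefit of two choices for grid and uniform placements in the plane, where only $O(n)$ pairs of the $n$ servers are ever compared. From dimension three on, a suitable placement allows every pair to be compared. We ask whether placement can then restore the benefit.

For $n$ independent users uniform in $[0,1]^d$, we show that the expected maximum load of $k$-sPOT under the best placement of $n$ servers is
$$\Theta\Big(\log\log n+\frac{\log n}{d+\log k+\log\log n}\Big),$$
with constants independent of $d$ and $k$. The lower bound holds for every log-concave user density. It rests on a substitute for planarity: for any such density and any placement, the nearest server has entropy at most $d+O(\log(d+1))$ given the second nearest. We derive this from a sharp inequality on removing facets from a polyhedron. The upper bound is attained by clusters of servers, arranged in high dimension according to a binary linear code.

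## 1. Introduction

A distributed service network assigns users to servers that are spread over some space. The space may be physical, or it may be a feature space in which requests are routed to similar servers. In both cases one wants to serve each user nearby while keeping the maximum *load* small.

Without geometry, load balancing is well understood. If each of $n$ users joins one of $n$ servers at random, the maximum load is about $\log n/\log\log n$. If each joins the less loaded of two random servers, it is $O(\log\log n)$ [1]. This improvement is called the power of two (POT) benefit.

Panigrahy, Basu, Towsley, Swami and Leung [11] introduced the spatial policies sPOT and $k$-sPOT; see also [12]. They proved that sPOT has no POT benefit for grid or uniform placement in the plane, and conjectured the same for $k$-sPOT with bounded $k$. Their proofs use the fact that the two nearest servers span a Delaunay edge, and that a planar Delaunay graph has $O(n)$ edges. Some pair of servers is therefore compared by many users.

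This explanation is special to the plane. In $\mathbb R^3$, points on one turn of a helix have a complete Delaunay graph [6], which is the graph underlying classical POT. This leads to our question. *If the servers may be placed anywhere, in which dimensions can sPOT achieve POT benefits?*

Earlier work does not decide this. Results on allocation over graphs [2, 9] take the distribution of the compared pair as given, whereas we need to know which distributions geometry can produce. In the geometric model of [3], the two choices come from independent locations. Delaunay graphs are known to be sparse for random points in a ball of fixed dimension [5] and for point sets of small spread in $\mathbb R^3$ [7], but these results restrict the placement.

We show that every Delaunay graph is sparse once its edges are weighted by the probability of being used. Our contributions are as follows.

1. **Bounds for arbitrary placements**, when users have a log-concave density on $\mathbb R^d$.
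   - A set of at most $2d\,e^{1+d/\varepsilon}n$ pairs contains the two nearest servers with probability at least $1-\varepsilon$ (Theorem 1).
   - With high probability, the maximum load of $k$-sPOT is at least $\frac12\lfloor(1-o(1))\log n/(d+\log k+\log\log n)\rfloor$, however each user decides within its pair (Theorem 2).
2. **Optimal placements**, when users are uniform in the cube.
   - We determine the best expected maximum load up to absolute constants for all $d$ and $k$ (Theorem 3). POT benefits are attainable exactly when $d+\log k=\Omega(\log n/\log\log n)$.
   - The same placements minimize the expected request distance of $k$-sPOT up to an absolute constant.
3. **An example showing that a density is needed.** For users on a fixed smooth surface in $\mathbb R^3$, sPOT can achieve POT benefits (Proposition 4).

Section 2 collects preliminaries. Section 3 treats arbitrary placements, Section 4 constructs good ones, and Section 5 concludes.

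## 2. Technical Preliminaries

Logarithms are natural unless a base is shown, and $\log_+x=\max(\log x,0)$. Implied constants are absolute unless stated otherwise.

### 2.1 Users and Servers

A *placement* is a set $S=\{s_1,\dots,s_n\}$ of distinct points in Euclidean space $\mathbb R^d$, without wrap-around. There are $n$ users, arriving one at a time at independent locations with law $\mu$. Except in Section 4.4, $\mu$ has a density, so ties in distance have probability zero. We write $X$ for the location of a generic user.

### 2.2 User Allocation Policies

For $2\le k\le n$, let $T_k(x)$ be the set of the $k$ servers nearest to $x$. Under **$k$-sPOT**, a user at $x$ samples a uniform pair of distinct servers from $T_k(x)$ and joins the less loaded one. Our results hold for any rule for breaking ties in load. The case $k=2$ is **sPOT**.

Users sample their pairs independently, and the pair $P$ is sampled with probability
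$$w_P=\Pr[P\subseteq T_k(X)]\Big/\binom k2 .$$

### 2.3 Performance Metrics

The maximum load $L_{\max}$ is the largest number of users assigned to one server. The *request distance* of a user is its distance to the server it joins.

**Definition 1.** $L^*(n,d,k)$ is the infimum of $\mathbb E[L_{\max}]$ under $k$-sPOT over all placements, when $\mu$ is uniform on $[0,1]^d$.

### 2.4 Log-concavity and Balls and Bins

A density $f$ is *log-concave* if $\log f:\mathbb R^d\to[-\infty,\infty)$ is concave. Gaussian densities and uniform densities on convex bodies are examples. We use three known results.

**Proposition 1** (Prékopa [13]). *Convolutions of log-concave densities are log-concave. If $\mu$ has a log-concave density, then $\mu((1-\lambda)A+\lambda B)\ge\mu(A)^{1-\lambda}\mu(B)^\lambda$ for convex sets $A,B$ and $0<\lambda<1$.*

**Proposition 2** (Mallows [10]). *A multinomial vector $(N_i)$ satisfies $\Pr[N_i\le t_i\text{ for all }i]\le\prod_i\Pr[N_i\le t_i]$.*

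**Proposition 3** (Vöcking [16]). *Suppose $n$ balls independently sample two of $n$ bins from an arbitrary common distribution, and each is placed on arrival in one of its two bins. Then the maximum load is $\Omega(\log\log n)$ with probability $1-o(1)$.*

## 3. Spatial Power of Two with Arbitrary Placement

### 3.1 Removing a Facet from a Polyhedron

The users whose nearest server is $s_i$ and whose second nearest is $s_j$ occupy a simple region. It is the region that the Voronoi cell of $s_j$ gains when the constraint imposed by $s_i$ is removed. We first bound such gains for any polyhedron.

Let $\psi(0)=0$ and
$$\psi(r)=\int_0^1 r\log(1+u/r)\,du\qquad(r>0).$$
This function is continuous and increasing, and tends to $1/2$ as $r\to\infty$. For $u\in[0,1]$ we have $\log(1+u/r)\ge u/(1+r)$ and $1+u/r\ge u(1+1/r)$. Hence
$$\psi(r)\ge\frac1{2(1+1/r)},\qquad \psi(r)\ge r\log_+\frac{1+1/r}{e}.\tag{1}$$

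**Lemma 1.** *Let $\mu$ have a log-concave density $f$ on $\mathbb R^d$, and let $(a_i)$ be a finite family of nonconstant affine functions. Put*
$$K=\{a_i\ge0\text{ for all }i\},\qquad C_i=\{a_i<0,\ a_l\ge0\text{ for all }l\ne i\}.$$
*If $\mu(K)>0$, then*
$$\sum_i\psi\Big(\frac{\mu(C_i)}{\mu(K)}\Big)\le d .$$

*Proof.* The sum is continuous in the finitely many measures that appear in it, which allows two reductions. Convolving $\mu$ with a narrow Gaussian changes it arbitrarily little in total variation, so we may take $f$ smooth and positive. We may also intersect $K$ and every $C_i$ with one large cube. Then $K$ and $K_i=K\cup C_i$ are polytopes with nonempty interior.

Scale so that $|\nabla a_i|=1$, and write $r_i=\mu(C_i)/\mu(K)$. Only indices with $r_i>0$ matter, and the sums below run over them. For such an index, the hyperplane $\{a_i=0\}$ cuts the interior of $K_i$, so $F_i=K\cap\{a_i=0\}$ is a facet of $K$. These facets are distinct, since two indices defining the same half-space would both have empty $C_i$. Let $\sigma_i=\int_{F_i}f$, with respect to surface measure.

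Let $Y$ have the law $\mu$ conditioned on $K$, and let $\bar y=\mathbb EY$. Apply the divergence theorem on $K$ to the field $(x-\bar y)f(x)$. Its outward flux through $F_i$ is $a_i(\bar y)\sigma_i$. Its flux through any other facet is nonnegative, because $\bar y\in K$. Thus
$$\sum_i a_i(\bar y)\sigma_i\le\mu(K)\big(d+\mathbb E\langle Y-\bar y,\nabla\log f(Y)\rangle\big)\le d\,\mu(K).\tag{2}$$
For the last step, the expectation equals $\mathbb E\langle Y-\bar y,\nabla\log f(Y)-\nabla\log f(\bar y)\rangle$, which is nonpositive by concavity of $\log f$.

Now fix $i$ and let $G(t)=\mu(K_i\cap\{a_i\le t\})$. By Proposition 1, $\log G$ is concave. Also $G(0)=\mu(C_i)$ and $G'(0)=\sigma_i$. The tangent line at $0$ therefore gives
$$\log\frac{G(t)}{G(0)}\le\frac{t\,\sigma_i}{\mu(C_i)}\qquad(t\ge0).$$
For $t\ge0$, the function $(G(t)-G(0))/\mu(K)$ is the distribution function of $a_i(Y)$, and it is continuous. Hence $G(a_i(Y))/G(0)=1+U/r_i$, with $U$ uniform on $[0,1]$. Set $t=a_i(Y)$, take expectations and multiply by $r_i$. This yields
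$$\psi(r_i)\le a_i(\bar y)\sigma_i/\mu(K).$$
Summing over $i$ and using (2) proves the lemma. ∎

**Remark 1.** The bound $d$ is sharp. Take $\mu$ uniform on $[-1,1]^d$ and $K=[-\delta,\delta]^d$. As $\delta\to0$, each of the $2d$ terms tends to $1/2$.

The closest earlier result we know is due to Reisner, Schütt and Werner [14]. They bound the Lebesgue volume gained by dropping a typical facet from a polytope with at least exponentially many facets. Lemma 1 applies to any number of facets and any log-concave density.

### 3.2 The Second Order Voronoi Diagram

Let $s_I$ and $s_J$ be the nearest and second nearest servers to $X$, and put $p_{ij}=\Pr[I=i,J=j]$. For each $j$, list the indices $i\ne j$ in nonincreasing order of $p_{ij}$, and let $\rho_j(i)\ge1$ be the position of $i$ in this list. Set $\rho=\rho_J(I)$.

**Theorem 1.** *For every log-concave density on $\mathbb R^d$ and every placement of $n\ge2$ servers,*
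$$\mathbb E\log_+\frac{\rho}{2ed}\le d.\tag{3}$$
*Consequently:*

*(a) For $0<\varepsilon<1$, some set of at most $2d\,e^{1+d/\varepsilon}n$ pairs contains $\{s_I,s_J\}$ with probability at least $1-\varepsilon$.*

*(b) The conditional entropy satisfies $H(I\mid J)\le d+O(\log(d+1))$.*

*Proof.* Fix $j$, and for $i\ne j$ let $a_i(x)=|x-s_i|^2-|x-s_j|^2$. These functions are affine and nonconstant. In the notation of Lemma 1, $K$ is the Voronoi cell of $s_j$ and $\mu(C_i)=p_{ij}$. We claim that
$$\sum_{i\ne j}p_{ij}\log_+\frac{\rho_j(i)}{2ed}\le d\,\mu(K).\tag{4}$$

Suppose first that $\mu(K)>0$, and let $r_i=p_{ij}/\mu(K)$. Since $\psi$ is increasing, Lemma 1 gives $\rho_j(i)\psi(r_i)\le d$. When $r_i>0$, the first bound in (1) then gives $1+1/r_i\ge\rho_j(i)/(2d)$. The second bound in (1) now gives
$$\psi(r_i)\ge r_i\log_+\frac{\rho_j(i)}{2ed}.$$
Summing over $i$ and applying Lemma 1 again proves (4).

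Suppose next that $\mu(K)=0$. The interior of $\{f>0\}$ is a convex set of full measure. This set and the open half-spaces $\{a_i>0\}$ have no common point. By Helly's theorem, at most $d+1$ of these sets already have none. Every index $i$ whose half-space is not among them has $\mu(C_i)=0$. Since $d+1\le2ed$, the left side of (4) vanishes.

The measures of the Voronoi cells sum to one, so summing (4) over $j$ proves (3).

Markov's inequality gives $\Pr[\rho>2d\,e^{1+d/\varepsilon}]\le\varepsilon$, which proves (a).

For (b), let $a=d+\log(2ed)$, so that $\mathbb E\log\rho\le a$. Compare the law of $\rho$ with the law on positive integers $t$ proportional to $t^{-1-1/a}$, whose normalizing sum is at most $1+a$. Nonnegativity of relative entropy gives
$$H(I\mid J)\le H(\rho)\le(1+1/a)\,\mathbb E\log\rho+\log(1+a)\le a+1+\log(1+a).\qquad∎$$

**Remark 2.** The direction of conditioning matters. Let users be uniform in the unit disc, with one server at the centre and the others evenly spaced on the circle of radius $2$. Then $H(J\mid I)=\log(n-1)$.

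### 3.3 Lower Bound on the Maximum Load

**Definition 2.** Let $M\ge1$ and $0<\alpha\le1$. The law $\mu$ is *$(M,\alpha)$-sparse* if every finite set $S'$ of at least two points has a set $E(S')$ of at most $M|S'|$ pairs with the following property: the two points of $S'$ nearest to $X$ form a pair in $E(S')$ with probability at least $\alpha$. We put $E(S')=\emptyset$ when $|S'|<2$.

Given $\Delta\ge1$, call a pair $P$ *heavy* if $w_P\ge1/(n\Delta)$. The next lemma passes from two nearest servers to $k$ by the random sampling idea of Clarkson and Shor [4].

**Lemma 2.** *If $\mu$ is $(M,\alpha)$-sparse and $\Delta\ge256Mk/\alpha^3$, then for every placement the heavy pairs have total probability $W\ge4/\Delta$.*

*Proof.* Form $S'$ by retaining each server independently with probability $p=\min(1,8/(\alpha k))$, independently of $X$. The number of retained servers in $T_k(X)$ either equals $k$ or is binomial with mean $8/\alpha$. By Chebyshev's inequality, it is less than two with probability at most $\alpha/2$.

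When this number is at least two, the two servers of $S'$ nearest to $X$ lie in $T_k(X)$. So with probability at least $\alpha/2$, some pair of $E(S')$ is contained in $T_k(X)$. By a union bound and independence,
$$\frac\alpha2\le\frac{k^2}2\sum_P\Pr[P\in E(S')]\,w_P .$$

Since $\mathbb E|E(S')|\le Mnp$, the pairs that are not heavy contribute at most $k^2Mp/(2\Delta)\le\alpha/4$ to the right side. Since $\Pr[P\in E(S')]\le p^2$, the heavy pairs contribute at most $32W/\alpha^2$. Hence $W\ge\alpha^3/128\ge4/\Delta$. ∎

The following is a weighted form of the repeated-edge argument in [9, 11].

**Lemma 3.** *Let $n\ge16$, and suppose the heavy pairs have total probability at least $4/\Delta$. With probability at least $1-1/\log n$, some pair is sampled by at least $t=\lfloor\log n/\log(\Delta\log n)\rfloor$ users.*

*Proof.* We may assume $t\ge1$. Note that $\Delta\ge4$, and put $q=1/(n\Delta)$. Using auxiliary randomness, split the event of sampling a heavy pair $P$ into a remainder and $\lfloor w_P/q\rfloor\ge w_P/(2q)$ outcomes of probability exactly $q$. This produces at least $2n$ such outcomes.

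Since $t\le\log n/\log\log n$, we have
$$(\Delta t)^t\le\frac{(\Delta\log n)^t}{(\log\log n)^t}\le\frac n{\log\log n}.$$
A given outcome therefore occurs at least $t$ times with probability at least
$$\binom ntq^t(1-q)^{n-t}\ge\tfrac12(\Delta t)^{-t}\ge\frac{\log\log n}{2n}.$$
By Proposition 2, the probability that none does is at most $e^{-\log\log n}$. ∎

**Theorem 2.** *Let $n\ge16$ and $2\le k\le n$, and let users have a log-concave density on $\mathbb R^d$. For every placement, $k$-sPOT satisfies*
$$L_{\max}\ge\frac12\left\lfloor\frac{\log n}{d+\log k+\log\log n+4\log(d+1)+9}\right\rfloor$$
*with probability at least $1-1/\log n$. For an arbitrary density, the same holds with denominator $C_\mu+\log k+\log\log n$, where $C_\mu$ depends only on $\mu$. Both bounds hold for any assignment of users within their sampled pairs, even an offline one.*

*Proof.* Theorem 1(a) with $\varepsilon=d/(d+1)$ shows that a log-concave law is $(2de^{d+2},1/(d+1))$-sparse. Since $512e^2<e^9$, Lemmas 2 and 3 apply with $\Delta=k(d+1)^4e^{d+9}$. If $t$ users sample the same pair, one of its servers receives at least $t/2$ of them.

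A law $\mu$ with an arbitrary density is absolutely continuous with respect to the standard Gaussian law $\gamma$. Choose $\varepsilon\in(0,1)$ so that $\gamma(A)\le\varepsilon$ implies $\mu(A)\le1/2$. Theorem 1(a), applied to $\gamma$, shows that $\mu$ is $(2de^{1+d/\varepsilon},1/2)$-sparse. The same two lemmas finish the proof. ∎

**Remark 3.** By conditioning on the servers, Theorem 2 also covers random placements independent of the users. For users in a square, it gives Conjecture 1 of [11] for every placement. It also shows that the choice $k=\log n$, which performs well in the simulations of [11], has maximum load $\Omega(\log n/\log\log n)$.

## 4. Improving the Load by Server Placement

We now match Theorem 2 up to a constant factor. In Sections 4.1–4.3, users are uniform on $[0,1]^d$ and $n$ exceeds a sufficiently large absolute constant.

### 4.1 Load under Evenly Spread Pairs

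**Definition 3.** For $\Delta\ge1$, a distribution $(w_P)$ on pairs is *$\Delta$-spread* if $\sum_{P\ni s}w_P\le8/n$ for every server $s$, and $w_P\le8/(n\Delta)$ for every pair $P$.

Kenthapadi and Panigrahy [9] proved a bound of the following kind for uniform edges of an almost regular graph. We need unequal weights, so we give a proof. It combines their tree counting with the standard use of subcritical random graphs, as in [8].

**Lemma 4.** *Suppose $n$ users independently sample pairs from a $\Delta$-spread distribution, and each joins its less loaded server. Then*

*(a) $\mathbb E[L_{\max}]\le(\frac12+o(1))\log n/\log\log n$;*

*(b) $\mathbb E[L_{\max}]=O\big(\log\log n+\log n/\log(\Delta\log n)\big)$.*

*Proof.* (a) A user who raises a load to $\ell+1$ finds at least $\ell$ users on each of its two servers. So $2\ell$ other users sampled pairs meeting its own, and
$$\Pr[L_{\max}>\ell]\le n\binom n{2\ell}\Big(\frac{16}n\Big)^{2\ell}\le\frac{n\,16^{2\ell}}{(2\ell)!}.$$
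For any fixed $\eta>0$, these bounds sum to $o(1)$ over $\ell\ge(\frac12+\eta)\log n/\log\log n$.

(b) By (a), we may assume $\Delta\ge\log^5n$. Divide the users into at most 65 consecutive batches of size at most $n/64$. Fix a batch, and let $\ell$ be the maximum load when it starts. The pairs sampled in the batch form a growing multigraph on the servers. Define the *height* of a component as the largest value of $\max(\text{load}-\ell,0)$ among its servers.

We claim that a component with $v$ vertices and $v-1+y$ edges has height at most $\log_2v+y$. This holds initially. An edge inside a component increases $y$ by one and the height by at most one. Now consider an edge joining two components. The claim is preserved unless the new height $h$ exceeds both old heights. In that case both endpoints had load at least $\ell+h-1$, so both components had height at least $h-1$. The smaller component at least doubles in size, and the claim again holds.

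Next, count rooted plane trees with $v$ vertices, labelled by distinct servers, whose edges were sampled by specified distinct users of the batch. There are at most $4^{v-1}$ shapes and $n$ choices of root. Summing over the user and the child server of an edge contributes a factor at most $(n/64)(8/n)=1/8$. The expected number of such trees is therefore at most $n2^{1-v}$. With $v_0=\lceil3\log_2n\rceil+1$, a component with at least $v_0$ vertices exists with probability at most $n^{-2}$.

For $v<v_0$, requiring one further user to sample a pair inside the tree multiplies this bound by at most $v_0^2/\Delta\le\Delta^{-1/2}$. Put $y_0=\lceil6\log n/\log\Delta\rceil$. A component with $v<v_0$ and $y\ge y_0$ then exists with probability at most $2n\Delta^{-y_0/2}\le2n^{-2}$.

Thus, except with probability $3n^{-2}$, the batch raises the maximum load by at most $\log_2v_0+y_0$. Summing over batches and using $L_{\max}\le n$ proves (b). ∎

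### 4.2 Code Based Placement

We will place servers in tight clusters. The offset of a user from the centre of its cluster then decides which servers are nearest. A linear code makes this decision uniform over servers and spreads it over many pairs.

View $\{\pm1\}^m$ as a group under coordinatewise multiplication, and let $Z$ be uniform on $[-1,1]^m$. The *score* of a word $u$ is $\langle u,Z\rangle$. Put $c=5\cdot10^{-7}$; we do not optimize constants.

**Lemma 5.** *There is $m_0$ such that the following holds for all $m\ge m_0$ and $2\le k\le e^{cm}$. Some subgroup $\mathcal C$ of $\{\pm1\}^m$ contains $-\mathbf1$, has order $N\ge2k$, and has the property that the set $T$ of its $k$ highest scoring words satisfies*
$$\Pr[u\in T]=\frac kN,\qquad\Pr[u,v\in T]\le\frac kN\,e^{-cm}$$
*for all distinct $u,v\in\mathcal C$.*

*Proof.* We use a random linear code, as in the usual probabilistic proof of Varshamov's bound [15]. All estimates are for large $m$.

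Let $\nu=\lfloor m/125\rfloor$, and choose $g_1,\dots,g_\nu$ independently and uniformly from $\{\pm1\}^m$. For nonempty $A\subseteq\{1,\dots,\nu\}$, the words $g_A=\prod_{i\in A}g_i$ are uniform and pairwise independent. Let $\mathcal C$ be generated by the $g_i$ and $-\mathbf1$. Note that $2^\nu-1\ge e^{0.0055m}$ and $2^{\nu+1}\le e^{0.0056m}$.

*Distinct words are far apart.* By Hoeffding's inequality,
$$\Pr[|\langle g_A,\mathbf1\rangle|>0.11m]\le2e^{-0.00605m}.$$
With probability $1-o(1)$ this happens for no $A$. In that case $N=2^{\nu+1}$, and distinct words of $\mathcal C$ agree in at most $0.555m$ coordinates.

*The top scores are large.* Call $A$ *good* if $g_A$ agrees with the sign vector of $Z$ in at least $0.55m$ coordinates. Given $Z$, this has probability at least $e^{-0.0051m}$ by Stirling's formula, because $0.55\log1.1+0.45\log0.9<0.00501$. The expected number of good sets is thus at least $e^{0.0004m}\ge2k$. By pairwise independence and Chebyshev's inequality, fewer than $k$ sets are good with probability at most $4e^{-0.0004m}$.

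Now condition on the generators and the signs of $Z$. The $|Z_l|$ remain independent and uniform on $[0,1]$. For good $A$, the score of $g_A$ has mean at least $0.05m$. By Hoeffding's inequality, it is below $0.049m$ with probability at most $e^{-2(0.001)^2m}=e^{-4cm}$. Hence fewer than $k$ sets $A$ have $\langle g_A,Z\rangle\ge0.049m$ with probability at most
$$4e^{-0.0004m}+ke^{-4cm}\le2e^{-3cm}.$$

Let $B$ be the event that fewer than $k$ words of $\mathcal C$ score at least $0.049m$. By Markov's inequality, we can fix generators for which the conclusions of the first step hold and $\Pr_Z[B]\le4e^{-3cm}$.

*Symmetry.* For $g\in\mathcal C$, the map $Z\mapsto gZ$ preserves the law of $Z$ and the event $B$, and maps $T$ to $gT$. Since $\mathcal C$ acts transitively on itself,
$$\Pr[u\in T]=\frac kN,\qquad\Pr[u\in T,\ B]=\frac kN\Pr[B].$$

*Two words are rarely both on top.* If $u,v\in T$ and $B$ fails, then $\langle(u+v)/2,Z\rangle\ge0.049m$. The left side is a sum of at most $0.555m$ independent uniform variables on $[-1,1]$. Since $\sinh\lambda/\lambda\le e^{\lambda^2/6}$, this has probability at most
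$$\exp\Big(-\frac{3(0.049m)^2}{2\cdot0.555m}\Big)\le e^{-0.0064m}\le\frac{e^{-0.0008m}}N.$$
Altogether, $\Pr[u,v\in T]\le\frac kN(4e^{-3cm}+e^{-0.0008m})\le\frac kNe^{-cm}$. ∎

**Lemma 6.** *Let $d\ge1$, $2\le k\le n$ and $m=\min(d,\lfloor\log n\rfloor)$. Some placement inside $[0,1]^d$ makes the pair distribution of $k$-sPOT $\Delta$-spread, with $\log(2\Delta)=\Omega(m+\log k)$. Its expected request distance is $O(\sqrt d\,(k/n)^{1/d})$.*

*Proof.* For a power of two $b$, divide the cube into $b$ congruent boxes by halving the coordinates in cyclic order. Each box has diameter at most $2\sqrt d\,b^{-1/d}$, and is the Voronoi cell of its centre within the cube. Let $h_1,\dots,h_d$ be its half side lengths.

Give the servers of each box distinct nonzero *labels* $y\in\mathbb R^d$. In the box with centre $z$, put the server labelled $y$ at $z+\delta(y_l/h_l)_{l\le d}$, where $\delta>0$ is small. A user in this box is at $X=z+(h_lZ_l)_{l\le d}$, with $Z$ uniform on $[-1,1]^d$. Its squared distance to that server is
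$$|X-z|^2-2\delta\langle y,Z\rangle+\delta^2\sum_l(y_l/h_l)^2.$$

Suppose each box has at least $k$ servers, and let $\delta\to0$ with everything else fixed. For almost every $X$, the set $T_k(X)$ eventually consists of the $k$ servers of its own box with the largest scores $\langle y,Z\rangle$. By dominated convergence, every $w_P$ converges to its value under this limiting rule. It therefore suffices to verify Definition 3 for the limiting rule with $4$ in place of $8$, and then take $\delta$ small.

*Case 1: $m<m_0$ or $k>e^{cm}$.* Here $m=O(\log k)$. Choose $b$ with $n/(2k)<b\le n/k$. Distribute the $n$ servers so that each box gets at least $k$, with arbitrary labels. A server is sampled with probability at most $2/(bk)\le4/n$. A pair is sampled with probability at most $1/(b\binom k2)\le4/(n(k-1))$. So we can take $\Delta=k-1$.

*Case 2: $m\ge m_0$ and $k\le e^{cm}$.* Take $\mathcal C$ from Lemma 5, and note that $N\le2^m\le n$. Choose $b$ with $n/(2N)<b\le n/N$. Label $N$ servers in each box by the words of $\mathcal C$, padded with zeros.

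Put the remaining $n-bN$ servers at distinct points within distance $\delta^2$ of one centre. In the limit they have score zero. Since $\mathcal C=-\mathcal C$, almost surely $N/2\ge k$ words have positive score, so the limiting rule never samples these extra servers.

By Lemma 5, a server is sampled with probability at most $\frac1b\cdot\frac kN\cdot\frac2k\le\frac4n$. A pair is sampled with probability at most
$$\frac1b\cdot\frac{ke^{-cm}}{N\binom k2}\le\frac{4e^{-cm}}{n(k-1)}.$$
So we can take $\Delta=(k-1)e^{cm}$.

In both cases $b^{-1/d}\le4(k/n)^{1/d}$, using $N\le2^d$ in the second. As $\delta\to0$, a user is served inside its own box with probability tending to one. This gives the bound on request distance. ∎

### 4.3 Optimal Load and Request Distance

**Theorem 3.** *For all sufficiently large $n$, all $d\ge1$ and all $2\le k\le n$,*
$$L^*(n,d,k)=\Theta\Big(\log\log n+\frac{\log n}{d+\log k+\log\log n}\Big).$$
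*This order is attained by a placement inside the cube whose expected request distance is within an absolute constant factor of the least possible for $k$-sPOT. Moreover, if $d+\log k=o(\log\log n)$, then*
$$L^*(n,d,k)=\Big(\frac12+o(1)\Big)\frac{\log n}{\log\log n}.$$

*Proof.* The lower bounds on the load follow from Theorem 2 and Proposition 3. The upper bounds follow by applying Lemma 4 to the placement of Lemma 6. Lemma 6 has $m$ in place of $d$, but if $m\ne d$ then $\log n/m=O(1)$, which the term $\log\log n$ absorbs.

It remains to bound the request distance from below for an arbitrary placement. Let $R$ be the radius of a ball of volume $k/(4n)$, so that $R=\Theta(\sqrt d\,(k/n)^{1/d})$. The expected number of servers within distance $R$ of $X$ is at most $k/4$. With probability at least $1/2$, there are fewer than $k/2$ of them. At least $(k+1)/2$ members of $T_k(X)$ are then farther than $R$, and both sampled servers are among these with probability at least $1/4$. The expected request distance is therefore at least $R/8$, matching Lemma 6. ∎

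**Remark 4.** By Theorem 3, $L^*=O(\log\log n)$ if and only if $d+\log k=\Omega(\log n/\log\log n)$. In particular, sPOT attains POT benefits under its best placement exactly from dimension of order $\log n/\log\log n$ onward.

**Remark 5.** The dependence on $d$ in Theorem 1 has the right order. Take $k=2$, $d\ge m_0$ large and $n\ge e^d$. The placement of Case 2 has $w_P\le8e^{-cd}/n$ for all $P$. Hence $H(I\mid J)\ge cd-\log8$, and any set of pairs carrying half of the probability has at least $e^{cd}n/16$ members.

### 4.4 Users on a Surface

Theorem 2 rules out POT benefits for sPOT under every fixed density on $\mathbb R^3$. This conclusion can fail for users on a surface. We use two skew lines, a classical source of quadratic Delaunay graphs [6].

**Proposition 4.** *Let users be located at $(x,y,(y^2-x^2)/4)$, with $(x,y)$ uniform on $[0,1]^2$. For even $n$, there is a placement in $\mathbb R^3$ under which sPOT has $\mathbb E[L_{\max}]=O(\log\log n)$.*

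*Proof.* Let $t_i=(2i-1)/n$ for $1\le i\le n/2$. Place servers at $(t_i,0,1)$ and $(0,t_i,-1)$. On the surface $z=(y^2-x^2)/4$, we have
$$y^2+(z-1)^2=x^2+(z+1)^2.$$
Call this common value $D$. The squared distances from a user to the servers are $D+(x-t_i)^2$ and $D+(y-t_i)^2$.

Almost surely, exactly one server on each line has squared distance below $D+n^{-2}$. These are the two nearest servers. One is determined by $x$ and the other by $y$, so they are independent and uniform on their lines. The pair distribution is thus $n$-spread, and Lemma 4(b) applies. ∎

The servers in this example lie off the surface, so request distances do not tend to zero.

## 5. Conclusion

The failure of sPOT found in [11] does not depend on planarity or on the placements considered there. For log-concave user densities, every second order Voronoi diagram carries most of its mass on $e^{O(d)}n$ cells, however many cells it has. For users uniform in a cube, this obstruction and the general $\log\log n$ bound together determine the best maximum load of $k$-sPOT, up to absolute constants, for all $d$ and $k$.

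Two questions remain open. We have not found the leading constant of the load when $d$ is of order $\log\log n$ or larger. Also, our placements use tight clusters, and we have not shown that well separated servers can do as well.

## References

[1] Y. Azar, A. Z. Broder, A. R. Karlin, and E. Upfal. Balanced allocations. *SIAM Journal on Computing*, 29(1), 1999.

[2] N. Bansal, M. Prabhu, S. Singla, and S. M. Sundaram. Online graph balancing and the power of two choices. arXiv:2604.04159, 2026.

[3] J. W. Byers, J. Considine, and M. Mitzenmacher. Geometric generalizations of the power of two choices. In *SPAA*, 2004.

[4] K. L. Clarkson and P. W. Shor. Applications of random sampling in computational geometry, II. *Discrete & Computational Geometry*, 4, 1989.

[5] R. A. Dwyer. Higher-dimensional Voronoi diagrams in linear expected time. *Discrete & Computational Geometry*, 6, 1991.

[6] J. Erickson. Nice point sets can have nasty Delaunay triangulations. *Discrete & Computational Geometry*, 30, 2003.

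[7] J. Erickson. Dense point sets have sparse Delaunay triangulations. *Discrete & Computational Geometry*, 33, 2005.

[8] R. M. Karp, M. Luby, and F. Meyer auf der Heide. Efficient PRAM simulation on a distributed memory machine. *Algorithmica*, 16, 1996.

[9] K. Kenthapadi and R. Panigrahy. Balanced allocation on graphs. In *SODA*, 2006.

[10] C. L. Mallows. An inequality involving multinomial probabilities. *Biometrika*, 55, 1968.

[11] N. K. Panigrahy, P. Basu, D. Towsley, A. Swami, and K. K. Leung. On the analysis of spatially constrained power of two choice policies. arXiv:2011.02653, 2020.

[12] N. K. Panigrahy, T. Vasantam, P. Basu, D. Towsley, A. Swami, and K. K. Leung. On the analysis and evaluation of proximity-based load-balancing policies. *ACM Transactions on Modeling and Performance Evaluation of Computing Systems*, 2022.

[13] A. Prékopa. On logarithmic concave measures and functions. *Acta Scientiarum Mathematicarum (Szeged)*, 34, 1973.

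[14] S. Reisner, C. Schütt, and E. Werner. Dropping a vertex or a facet from a convex polytope. *Forum Mathematicum*, 13, 2001.

[15] R. R. Varshamov. Estimate of the number of signals in error correcting codes. *Doklady Akademii Nauk SSSR*, 117, 1957.

[16] B. Vöcking. How asymmetry helps load balancing. *Journal of the ACM*, 50(4), 2003.
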